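# Prescribing the Time-Fuel-Optimal Heading and Throttle of a Commercial Aircraft in Cruise using Incompressible Winds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be said about optimal cruise in an arbitrary steady wind, beyond Zermelo's identity and the singular throttle feedback. The aircraft is a fixed BADA3 model with variable mass, and the time-fuel cost gives fuel a positive weight. We show that every smooth pair of heading and throttle histories is the unique global optimum in some smooth, bounded, divergence-free wind, under three restrictions. The heading stays less than 90° from a fixed direction, the speed is at least the minimum-drag speed, and the duration is within an explicit horizon (two hours for a standard medium-haul aircraft). The construction also yields smooth winds of arbitrarily small speed in which the bang-singular junctions form a Cantor set filling nearly the whole flight. Under the same speed and duration limits, Lipschitz winds realize every measurable throttle, whereas $C^1$ winds do not. Finally, for every $N$, we give a (strong) linear wind and a polynomial wind of degree $O(N)$ in which all switching-point controls with $N$ arcs lose at least $c/N^2$ in cost.

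## I. Introduction

Flight planning seeks the cheapest compromise between fuel and time. Indirect methods find it very quickly when the sequence of throttle arcs is known beforehand, since only a few switching times remain to be computed. It therefore matters which sequences can occur.

For cruise at constant altitude, the singular arc of the maximum-range problem was derived in [1], and a uniform wind was included in [2]. Bang-singular-bang solutions for the climb phase were studied in [3]. Globally optimal routes in a variable wind, with flight time as the cost, were computed in [4]. Jafarimoghaddam and Soler [5] treated heading and throttle together in an arbitrary wind. They proved that the heading obeys Zermelo's identity and that the singular throttle is a state feedback. In a quadratic divergence-free wind they found a full-singular-idle throttle numerically, and they asked when the singular arc disappears. The later work [6] points out that this approach needs the number and order of the arcs in advance, and adopts a quasi-steady surrogate.

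In general control theory, the closest result is due to Sussmann [7], whose examples show that optimal controls of $C^\infty$ systems need have no regularity. For generic single-input systems, time-optimal controls are smooth outside a countable set [8]. Neither result decides the cruise problem. Its speed and mass equations are fixed, analytic and independent of the wind, and only an incompressible drift in the position equation is free.

In this paper, we show that for flights of bounded duration, at or above the minimum-drag speed, the formulas of [5] cannot be supplemented by any wind-independent description of the controls. Any smooth throttle and any smooth heading in $(-\pi/2,\pi/2)$ can be prescribed together (Theorem 1). The junction times can have positive measure in a wind of arbitrarily small speed (Corollary 1). Lipschitz winds realize all measurable throttles in this regime, and $C^1$ winds do not (Theorem 2). We also give a sharp lower bound on the tailwind that a singular arc requires, which addresses the question of [5] (Proposition 1).

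The switching-point algorithm [9] is run in [5] with three arcs. We prove that no fixed number of arcs suffices even for linear winds, if their strength is unrestricted, and we bound the resulting loss from below (Theorem 3).

Three classical ideas are used: a change of state that removes the singular control from one equation [10], a quadratic verification function [11], and the converse approach of choosing the solution first and the system afterwards [12].

## II. Problem Statement

Let $X=(x,y)$ be the position, $v>0$ the airspeed, $m>0$ the mass and $w(X)$ the wind. The controls are the heading $\chi$ and the throttle $\Pi\in[0,1]$. With $\mathbf e=(\cos\chi,\sin\chi)$, the model of [5] reads:

$$\dot X=v\mathbf e+w(X),\qquad \dot v=\frac{\Pi T-D}{m},\qquad \dot m=-\Pi TC_s(v).\tag{1}$$

At a fixed altitude, the BADA3 maximum thrust $T$ is constant, and:

$$D=av^2+\frac{bm^2}{v^2},\qquad C_s(v)=C_{s_1}\Big(1+\frac{v}{C_{s_2}}\Big),\tag{2}$$

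with positive coefficients. The values $X_0,v_0,m_0,X_f,v_f$ are given, and the final time is free. We minimize, over measurable controls:

$$\mathcal J=\alpha t_f-(1-\alpha)m(t_f),\qquad 0\le\alpha<1.\tag{3}$$

Put $\bar v=\sqrt{T/a}$. Throughout, we assume:

$$v_0<\bar v,\qquad \bar v\le C_{s_2},\qquad \bar v\,C_s(\bar v)\le0.01.\tag{4}$$

These conditions hold for the aircraft of [5] (see Sec. IV). Since $\dot v<0$ at $v=\bar v$, every flight has $v<\bar v$.

A measurable $\Pi^*:[0,t^*]\to[0,1]$ is called a *cruise throttle* if its duration, and the speed and mass it generates from $(v_0,m_0)$, satisfy:

$$0<t^*\le t_{\max}:=\frac{m_0}{8TC_s(\bar v)},\qquad z:=\frac{bm^2}{av^4}\le1.\tag{5}$$

The second condition says that the speed is at least the minimum-drag speed. Competing flights are not subject to Eq. (5). We impose no Mach, airspeed or heading bounds. Adding bounds that the prescribed flight satisfies only removes competitors, so it preserves the optimality proved in Sec. III.

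Smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line.

### A. Compact Form Notation

Let $\Gamma(v)=\int_0^vC_s\in[0,0.01]$ and $M=m\exp\Gamma(v)$. The throttle cancels from $\dot M$, and we obtain:

$$\dot v=r(v,M,\Pi),\qquad \dot M=-F(v,M),\qquad F=A(v)+B(v)M^2.\tag{6}$$

Here $r=(\Pi T-D)/m$, $A=av^2C_s\exp\Gamma$ and $B=bv^{-2}C_s\exp(-\Gamma)$. The cost becomes $\mathcal J=\alpha t_f-\beta M(t_f)$, with $\beta=(1-\alpha)\exp(-\Gamma(v_f))>0$.

By Eq. (4), $\theta_1:=v/(C_{s_2}+v)\le1/2$ and $\theta_2:=vC_s\le0.01$. Noting that $z=BM^2/A$, we define:

$$p_A=\frac{vA'}{A}=2+\theta_1+\theta_2,\quad p_B=-\frac{vB'}{B}=2-\theta_1+\theta_2,\quad P=\frac{vF_v}{A}=p_A-p_Bz.\tag{7}$$

For $z\le1$, it follows that:

$$0<P\le2.51-1.5z,\qquad \frac{P}{1+z}+p_B=\frac{p_A+p_B}{1+z}\le\frac{2.01}{\sqrt z}.\tag{8}$$

The function $A/v^2$ is increasing and convex, so $A(v(1+\xi))\ge A(v)(1+\xi)^2(1+(p_A-2)\xi)$. The function $B$ is convex, since $v^2(\ln B)''=2-\theta_1^2-\theta_1\theta_2>0$. Therefore, whenever $v$ and $v(1+\xi)$ lie in $(0,\bar v]$:

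$$A(v(1+\xi))\ge A(v)(1+p_A\xi+\xi^2),\qquad B(v(1+\xi))\ge B(v)(1-p_B\xi).\tag{9}$$

In particular, $F_{vv}\ge2A/v^2$.

### B. Optimality Conditions

Let $w$ be $C^1$. By the maximum principle [13], an optimal flight has a multiplier $\lambda_0\in\{0,1\}$ and co-states $\lambda,\sigma,-\mu$ of $X,v,M$, not all zero. With $\rho=|\lambda|$ and $g=v+w\cdot\mathbf e$, they satisfy:

$$\begin{aligned}&\dot\lambda=-(\nabla w)^T\lambda,\qquad \lambda=-\rho\,\mathbf e,\qquad \dot\sigma=\rho-\mu F_v-\sigma r_v,\\ &\dot\mu=\mu F_M+\sigma r_M,\qquad \mu(t_f)=\lambda_0\beta,\qquad \rho g=\lambda_0\alpha+\mu F+\sigma r.\end{aligned}\tag{10}$$

The co-state equations are linear and homogeneous, and $\beta>0$. Hence $(\lambda,\sigma,\mu)$ never vanishes.

The switching function is $S=\sigma T/m$. We have $\Pi=1$ where $S<0$, and $\Pi=0$ where $S>0$. A *bang arc* is a maximal interval with $S\ne0$. A *singular arc* is a maximal interval of positive length with $S=0$. A *junction time* is a time near which the sign of $S$ is not constant.

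If $\lambda\ne0$, then $\dot\rho=-\kappa\rho$, where $\kappa=\mathbf e^T(\nabla w)\mathbf e$, and the heading obeys Zermelo's identity:

$$\dot\chi=\sin^2\!\chi\,\partial_xw_y+\sin\chi\cos\chi\,(\partial_xw_x-\partial_yw_y)-\cos^2\!\chi\,\partial_yw_x.\tag{11}$$

On a singular arc with $z\le1$, we have $\rho=\mu F_v$ and $F_v>0$, so $\rho,\mu>0$. One further differentiation gives:

$$\Pi T=D-m\,\frac{F_v(\kappa+F_M)-FF_{vM}}{F_{vv}}.\tag{12}$$

This is the feedback obtained in [5] from $S=\dot S=\ddot S=0$, written in closed form.

## III. Realization of the Controls

Fix $\alpha$ and a cruise throttle $\Pi^*$. A star marks quantities along its trajectory. We set $v_f=v^*(t^*)$ and denote its cost by $\mathcal J^*$.

We first choose $\sigma$. If $\Pi^*$ is only measurable, we take $\sigma=0$. If it is smooth, we allow $\sigma=\varepsilon m^*S^*/T$ with $\varepsilon>0$ small. Here $S^*$ is any smooth function *compatible* with $\Pi^*$, meaning that $\Pi^*=1$ where $S^*<0$ and $\Pi^*=0$ where $S^*>0$.

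We then read Eq. (10) as a definition of $\mu$, $\rho$ and $g$:

$$\dot\mu=\mu F_M^*+\sigma r_M^*,\quad\mu(t^*)=\beta,\quad \rho=\dot\sigma+\mu F_v^*+\sigma r_v^*,\quad g=\frac{\alpha+\mu F^*+\sigma r^*}{\rho}.\tag{13}$$

All three are positive for small $\varepsilon$. The tailwind along the flight will be $g-v^*$. The main task is to prove that the resulting flight is globally optimal.

### A. A Comparison Inequality

Call a flight a *competitor* if it starts from $(v_0,m_0)$, ends with speed $v_f$, and has $\mathcal J\le\mathcal J^*+(1-\alpha)m_0/200$.

If $t_f\le t^*$, Eq. (5) gives $m(t_f)\ge7m_0/8$. If $t_f>t^*$, the cost bound gives $m(t_f)\ge m^*(t^*)-m_0/200$. In both cases $m\ge0.87m_0$ throughout. Below the speed $0.87m_0\sqrt{b/T}$ the drag exceeds $T$, so the speed cannot recover. Since $M$ decreases and $0.87\exp(-0.01)>6/7$, every competitor stays in the rectangle:

$$\mathcal B=[\underline v,\bar v]\times[\tfrac67M_0,M_0],\qquad \underline v=\min\{v_f,\,0.87m_0\sqrt{b/T}\}.\tag{14}$$

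As $F\ge c$ on $\mathcal B$, the durations of all competitors are bounded by some $\bar t$.

A *clock* for a competitor is a nondecreasing Lipschitz map $\tau$ from $[0,t_f]$ onto $[0,t^*]$. Write $u=v-v^*(\tau)$ and $\Delta=M-M^*(\tau)$. The clock has *error* $\mathcal E(t)\ge0$ if, for almost every $t$:

$$\dot\tau=0\qquad\text{or}\qquad\dot\tau\le1+\frac{u}{g(\tau)}+\mathcal E.\tag{15}$$

We introduce the verification function:

$$V(\tau,v,M)=-\alpha\tau-\mu(\tau)\Big(\Delta+\frac{k(\tau)}2\Delta^2\Big)+\sigma(\tau)u,\qquad k(\tau)=\frac6{M^*(t^*)}-\frac6{M^*(\tau)}.\tag{16}$$

It starts at $0$ and ends at $-\alpha t^*-\beta\Delta(t_f)$. Therefore:

$$\mathcal J-\mathcal J^*=\int_0^{t_f}\Big(\alpha+\frac{dV}{dt}\Big)dt.\tag{17}$$

Put $n=1+k\Delta$. By compatibility, $\sigma r(v,M,\Pi)\ge\sigma r(v,M,\Pi^*(\tau))$. The integrand is thus at least $\mathcal L(\dot\tau)$, where $\mathcal L$ is the affine function:

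$$\begin{aligned}\mathcal L(j)&=\alpha+jV_\tau+\mu nF(v,M)+\sigma r(v,M,\Pi^*(\tau)),\\ V_\tau&=-\alpha-\dot\mu\big(\Delta+\tfrac k2\Delta^2\big)-\tfrac12\mu\dot k\Delta^2-\mu nF^*+\dot\sigma u-\sigma r^*.\end{aligned}\tag{18}$$

Let $R=\mathcal L(1+u/g)$. By Eq. (13), $R$ and its first derivatives in $(v,M)$ vanish at $u=\Delta=0$. We show that $R\ge c(u^2+\Delta^2)$ on all of $\mathcal B$.

*1) The case $\sigma=0$.* We use the dimensionless variables:

$$\xi=\frac u{v^*},\quad \delta=\frac\Delta{M^*}\in\Big[-\frac17,\frac16\Big],\quad K=kM^*\in[0,1],\quad \vartheta=\frac{\alpha}{\alpha+\mu F^*}\in[0,1).$$

Then $n=1+K\delta\in[6/7,7/6]$. In the following, $A,z,P,p_B$ are evaluated on the starred trajectory. Eq. (9) gives:

$$F(v,M)/A\ge1+z+P\xi+\xi^2+z\delta(2+\delta)(1-p_B\xi).$$

We also have:

$$\dot\mu\big(\Delta+\tfrac k2\Delta^2\big)=\mu Az\delta(1+n),\quad \tfrac12\dot k\Delta^2=-3A(1+z)\delta^2,\quad \frac ug=\frac{(1-\vartheta)P\xi}{1+z}.$$

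Substituting into Eq. (18), we arrive at:

$$\frac R{\mu A}\ge n\xi^2+\Lambda\xi\delta+\big[3(1+z)+z(K+n)\big]\delta^2,\tag{19}$$

where:

$$\Lambda=\vartheta PK+(1-\vartheta)P\Big[3\delta-\frac{z(1+n)}{1+z}\Big]-np_Bz(2+\delta).$$

Since $K+n\ge1$, the coefficient of $\delta^2$ is at least $3+4z$. The quadratic form is therefore uniformly positive definite once we show:

$$\Lambda^2\le3.4\,n(3+4z).\tag{20}$$

There are three cases, each of which uses Eq. (8).

- If $\Lambda\ge0$, then $\Lambda\le P\le2.51$, while the right side of Eq. (20) exceeds $8.7$.
- If $\Lambda<0$ and $\delta\ge0$, then $1+n\le n(2+\delta)\le13n/6$. Hence $|\Lambda|\le\frac{13}6(2.01)n\sqrt z$, and $\Lambda^2\le22.2\,nz$. The right side of Eq. (20) is at least $23.8\,nz$.
- If $\Lambda<0$ and $\delta<0$, then $n\le1$. Using $z\ge2\sqrt z-1$, we get
$$|\Lambda|\le4.02\sqrt z+\tfrac37P\le4.02\sqrt z+1.08-0.64z\le1.72+2.74\sqrt z.$$
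The Cauchy-Schwarz inequality gives $\Lambda^2\le2.87(3+4z)$, while $3.4n>2.9$.

*2) The case $\sigma\ne0$.* The functions $\mu,\dot\mu,g,\sigma,\dot\sigma$ change by $O(\varepsilon)$ from the first case. So does the Hessian of $R$ in $(v,M)$, uniformly on $[0,t^*]\times\mathcal B$. The value and gradient at $u=\Delta=0$ remain zero. Thus $R$ changes by at most $C\varepsilon(u^2+\Delta^2)$, and the lower bound persists for small $\varepsilon$.

Finally, $\mathcal L(0)=\alpha+\mu nF+\sigma r\ge c$ for small $\varepsilon$, and $u,\Delta,V_\tau$ are bounded. By Eq. (15), $\mathcal L(\dot\tau)\ge\min\{\mathcal L(0),R-C\mathcal E\}$. With Eq. (17), we have proved the following.

**Lemma 1.** *Let $\sigma=0$, or let $\varepsilon$ be sufficiently small. There are $c,C>0$, independent of the wind, such that every competitor with a clock of error $\mathcal E$ satisfies:*

$$\mathcal J-\mathcal J^*\ge\int_0^{t_f}\big[c(u^2+\Delta^2)-C\mathcal E\big]dt.\tag{21}$$

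Our clocks come from locally Lipschitz functions $\Theta$ on the plane with $\Theta(X_0)=0$ and $\Theta(X_f)=t^*$, through:

$$\tau(t)=\min\Big\{t^*,\ \max_{t'\le t}\Theta(X(t'))\Big\}.\tag{22}$$

At almost every time, either $\dot\tau=0$, or $\tau=\Theta(X)$ and $\dot\tau=\frac d{dt}\Theta(X)$. This covers flights that turn back or overshoot the destination.

### B. Smooth $\chi(t)$ and $\Pi(t)$

Let $\Pi^*$ be smooth, and let $\chi^*:[0,t^*]\to(-\pi/2,\pi/2)$ be smooth. Fix $\varepsilon$ as in Lemma 1. Extend $v^*,g,\chi^*$ smoothly to $\mathbb R$, constant near each of $\pm\infty$, keeping $g>0$ and $|\chi^*|<\pi/2$.

Let $x^*(t)=\int_0^tg/\cos\chi^*$, with inverse $s(x)$. We take $X_0=(0,0)$ and $X_f=(x^*(t^*),0)$. Evaluating $v^*,g,\chi^*$ at $s(x)$, we define three functions of $x$:

$$W=\frac g{\cos\chi^*}-v^*\cos\chi^*,\qquad Y=-v^*\sin\chi^*,\qquad q=\frac{\sin\chi^*}g.$$

Note that $s'=\cos\chi^*/g$ and $Ws'+Yq=1-v^*/g$.

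Choose a constant $W_\infty<\inf\,(g-v^*)/\cos\chi^*$. For a small width $\ell$, put $\zeta=\tanh(y/\ell)$, $h=\ell\zeta$ and $\eta=\zeta^2$, so that $\partial_yh=1-\eta$. With a function $U(x)$ chosen below, we set:

$$\begin{aligned}w_x&=(1-\eta)(W+Uh)+\eta W_\infty,\\ w_y&=Y-W'h-\tfrac12U'h^2,\\ \Theta&=s(x)+q(x)h.\end{aligned}\tag{23}$$

The wind is divergence-free, because $\partial_xw_x=(1-\eta)(W'+U'h)=-\partial_yw_y$. On $y=0$ it equals $(W,Y)$. Hence $(\chi^*,\Pi^*)$ steers the aircraft along $(x^*(t),0)$, and $v^*+w\cdot\mathbf e^*=g$ there.

To bound the rate of $\Theta$ for all headings, consider:

$$\Phi=v|\nabla\Theta|+w\cdot\nabla\Theta-1-\frac{v-v^*(\Theta)}{g(\Theta)},\qquad\nabla\Theta=\big(s'+q'h,\ q(1-\eta)\big).$$

We regard $\Phi$ as a function of independent variables $(x,v,h,\eta)$, with $v\in[0,\bar v]$, $\eta\in[0,1]$ and $|h|$ small. In these variables it is smooth and does not involve $\ell$.

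At $h=0$, we have $|\nabla\Theta|\le1/g$. Therefore, for some $c_0>0$:

$$\Phi(x,v,0,\eta)\le-\eta\,\frac{g-v^*-W_\infty\cos\chi^*}g\le-2c_0\eta.$$

The derivative $\partial_h\Phi(x,v^*(s(x)),0,0)$ equals $Us'$ plus terms free of $U$. We choose $U$ to make it zero. This $U$ is smooth and compactly supported, so $w$ is smooth and bounded. Taylor's formula gives, uniformly in $x$:

$$\Phi\le-2c_0\eta+C|h|\big(|v-v^*(s(x))|+\eta+|h|\big).$$

With $u=v-v^*(\Theta)$, we have $|v-v^*(s(x))|\le|u|+C|h|$. Now insert $h=\ell\zeta$ and $\eta=\zeta^2$, and use $2|\zeta u|\le\zeta^2+u^2$. For small $\ell$, every flight satisfies:

$$\frac d{dt}\Theta(X)\le1+\frac u{g(\Theta)}+C\ell u^2-c_0\zeta^2.\tag{24}$$

Consider any admissible flight with $\mathcal J\le\mathcal J^*$. Its clock in Eq. (22) has error $C\ell u^2$. For small $\ell$, Lemma 1 forces $u\equiv\Delta\equiv0$. Then $0=\dot\Delta=F^*(\dot\tau-1)$, so $\tau=t$, $t_f=t^*$ and $\Pi=\Pi^*$ almost everywhere. Eq. (24) now forces $y\equiv0$, and $\Theta(X)=t$ gives $x=x^*$. By Eq. (1), the heading is $\chi^*$. The prescribed flight is thus the unique optimum.

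It remains to identify its switching function. Suppose $0<\Pi^*(t_1)<1$ for some $t_1$, and let $(\lambda_0,\tilde\lambda,\tilde\sigma,\tilde\mu)$ be any multiplier. Near $t_1$, both $\tilde\sigma$ and $\sigma$ vanish. With $\nu=\tilde\mu(t_1)/\mu(t_1)$, Eqs. (10) and (13) give $\lambda_0\alpha=\tilde\mu(F_vg-F)=\nu\alpha$ at $t_1$.

Eliminate $\rho$ by the last identity in Eq. (10). Then $(\tilde\sigma,\tilde\mu)$ and $\nu(\sigma,\mu)$ solve the same linear system and agree at $t_1$, so they coincide. The terminal condition gives $\nu=\lambda_0$, and nontriviality gives $\lambda_0=1$. We have proved the following.

**Theorem 1.** *Assume Eq. (4) and $0\le\alpha<1$. Let $\Pi^*$ be a smooth cruise throttle and $\chi^*$ a smooth heading with values in $(-\pi/2,\pi/2)$. There are a smooth, bounded, divergence-free wind and boundary data for which $(\chi^*,\Pi^*,t^*)$ is the unique global minimizer of Eq. (3).*

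*If $\Pi^*$ takes a value in $(0,1)$ and $S^*$ is any smooth compatible function, then for every sufficiently small $\varepsilon>0$ the wind can be chosen so that the switching function is $\varepsilon S^*$.*

### C. Measurable $\Pi(t)$

Let $\Pi^*$ be any cruise throttle, and take $\sigma=0$ and $\chi^*=0$. Since $v^*$ and $M^*$ are Lipschitz, so is $g$. Define $x^*,s,X_0,X_f$ and $W=g-v^*$ as before, now extending $g$ and $v^*$ by constants.

Let $L_W$ be the Lipschitz constant of $W$, and $O_W=\sup W-\inf W$. We replace Eq. (23) by:

$$w_x=W(x+y)-\min\{L_W|y|,O_W\},\qquad w_y=W(x)-W(x+y).\tag{25}$$

This wind is bounded, Lipschitz and divergence-free. It equals $(W(x),0)$ on the axis, and $w_x\le W(x)$ everywhere. Hence $\Theta=s(x)$ gives a clock with zero error.

As before, $\mathcal J\le\mathcal J^*$ forces $\tau=t$ and $\Pi=\Pi^*$. Then $\dot x=v+W(x)$, which forces $\chi=0$.

In a $C^1$ wind, on the other hand, an optimal cruise throttle with values in $(0,1)$ is singular throughout. It satisfies Eq. (12), whose right side is continuous in time. We conclude as follows.

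**Theorem 2.** *Assume Eq. (4) and $0\le\alpha<1$. Every measurable cruise throttle, together with $\chi=0$, is the unique global minimizer for some bounded, Lipschitz, divergence-free wind and some boundary data. This fails for $C^1$ winds, in which an optimal cruise throttle with values in $(0,1)$ agrees almost everywhere with a continuous function.*

### D. The Special Case $\alpha\to1$

By Theorem 1 with $S^*=0$, no $\alpha<1$ removes the singular arc for all winds. We now find the tailwind that it requires.

Consider an optimal flight with $z\le1$ in a $C^1$ wind. Where $\sigma<0$, we have $\Pi=1$, and $r_M<0$ because $av^2<T$. Where $\sigma>0$, we have $\Pi=0$, and $r_M\ge0$ because $z\le1$. Thus $\dot\mu\ge\mu F_M$ throughout.

On a singular arc $\mu>0$, so $\mu$ increases from there until $t_f$. This gives $\lambda_0=1$ and $\mu\le\beta$ on the arc. There, Eq. (10) also gives $F_vg=\alpha/\mu+F$, and we obtain the following.

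**Proposition 1.** *Along an optimal flight with $z\le1$ in a $C^1$ wind, every point of a singular arc satisfies:*

$$w\cdot\mathbf e\ge\frac{\alpha/\beta+F}{F_v}-v.\tag{26}$$

*Equality holds at the final point of each flight constructed in Theorem 1 with $S^*=0$.*

If the tailwind is at most $\bar W\ge0$, Eqs. (8) and (26) exclude singular arcs on such flights as soon as:

$$\frac\alpha{1-\alpha}>\exp(0.01)\,TC_s(\bar v)\Big(1.51+2.51\frac{\bar W}{\bar v}\Big).\tag{27}$$

## IV. Case Study

Take the medium-haul coefficients of [3, Table 1], with the altitude of 10 km and the mass $m_0=59000$ kg used in [5]. In SI units:

| $T$ | $a$ | $b$ | $C_{s_2}$ | $\bar v$ | $\bar vC_s(\bar v)$ | $t_{\max}$ |
|---|---|---|---|---|---|---|
| $5.63\times10^4$ | 0.612 | 0.178 | 441.54 | 303 | 0.0054 | $7.36\times10^3$ |

Thus Eq. (4) holds for $v_0<\bar v$, and the horizon is slightly over two hours. For tailwinds up to 100 m/s, Eq. (27) holds when $\alpha\ge0.71$.

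The wind of Theorem 1 can be strong when the prescribed flight is far from an ordinary cruise. We now show that complicated throttles do not need a strong wind.

### A. Singular Arcs in Still Air

A *calm arc* is a smooth cruise throttle, together with a weight $\alpha$, such that $0<\Pi^*T<D<T$ and Eq. (13) with $\sigma=0$ gives $g\equiv v^*$. Along it $vF_v\ge F$, that is, $P\ge1+z$. Hence $z<0.61$ by Eq. (8).

To obtain one, choose a final state with $D<T$ and $vF_v\ge F$. For the above aircraft, $v=230$ m/s and $m=55000$ kg will do. Define $\alpha$ by $\alpha/\beta=vF_v-F$, and integrate Eq. (12) with $\kappa=0$ backwards for a short time. The state reached is taken as $(v_0,m_0)$.

Along this trajectory, $\mu F_v$ and $\mu(vF_v-F)$ are constant, so $g\equiv v^*$. Moreover, by Eqs. (7) and (9):

$$0<D-\Pi T=m\,\frac{2A^2z(p_A+p_B)}{MvF_{vv}}\le4.02\,vC_s\frac{bm^2}{v^2}<0.05D.$$

The trajectory is therefore a calm arc.

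### B. A Cantor Set of Junctions

Fix a calm arc and a small $\varepsilon_1>0$. Choose finitely many disjoint closed intervals in $(0,t^*)$, of total length above $t^*-\varepsilon_1$, each labelled $0$ or $1$. We require the resulting step function (zero elsewhere) to have a primitive within $\varepsilon_1$ of that of the calm throttle. This is achieved by dividing short time cells in proportion to the mean calm throttle, and shrinking the pieces slightly.

In each interval, construct a Cantor set by repeatedly removing middle gaps, with all gaps together of length below $\varepsilon_1$. Let $\mathcal K$ be the union of these Cantor sets. Let $E_i$ be the union of the intervals labelled $i$, with their gaps of even generation removed.

The sets $E_0,E_1$ are closed and disjoint. Take smooth functions $\varphi_i\ge0$ vanishing exactly on $E_i$, and set:

$$\Pi^*=\frac{\varphi_0}{\varphi_0+\varphi_1}.$$

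Then $\Pi^*=i$ exactly on $E_i$. Take a smooth $S^*$ that is nonzero exactly on the gaps of odd generation, positive in $E_0$ and negative in $E_1$. It is compatible with $\Pi^*$, and its sign fails to be locally constant exactly on $\mathcal K$.

As $\varepsilon_1\to0$, the primitive of $\Pi^*$ converges uniformly to that of the calm throttle. Since Eq. (6) is affine in $\Pi$, the speed and mass converge uniformly as well. For small $\varepsilon_1$, and then small $\varepsilon$, it follows that $\Pi^*$ is a cruise throttle and $g-v^*$ is uniformly small. We extend $g-v^*$ to $\mathbb R$ so that it remains small.

With $\chi^*=0$, we have $q=Y=U=0$ and $W=g-v^*$. Eq. (23) reduces to:

$$w=\big((1-\zeta^2)W+\zeta^2W_\infty,\ -\ell\zeta W'\big).$$

This is uniformly small when $W_\infty$ is close to $\inf W$ and $\ell$ is small. Theorem 1 now gives the following.

**Corollary 1.** *Fix a calm arc of duration $t^*$, with its $\alpha,v_0,m_0$. For every $\varepsilon_0>0$, there are a smooth divergence-free wind with $|w|<\varepsilon_0$ on the whole plane, and terminal data, for which the optimal flight is unique and lasts $t^*$. Its junction times form a Cantor set of measure greater than $t^*-\varepsilon_0$. Each of them is a limit of both bang arcs and singular arcs.*

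## V. Limits of the Computational Algorithm

An *$N$-arc flight* is an admissible flight made of at most $N$ pieces, on each of which $\Pi=0$, $\Pi=1$, or $\Pi$ follows Eq. (12). If Eq. (12) is used, the heading must obey Eq. (11) on the whole flight. The algorithm in [5] searches among such flights with $N=3$.

Fix a calm arc as the starred trajectory, so that $\sigma=0$ and $g=v^*$. Consider the tube $|u|+|\Delta|\le\delta_0$. For small $\delta_0$, we have $z\le1$ and $F_v\ge c$ in it.

Moreover, $\dot u=r-r^*(\tau)\dot\tau$, with $r^*<0$. Hence, in the tube and for small $\delta_0$ and $\mathcal E$, Eq. (15) gives:

$$\begin{aligned}&\dot u\ge(T-D)/m\ge c&&\text{if }\Pi=1,\\ &\dot u\le-\Pi^*T/m^*+C(\delta_0+\mathcal E)\le-c&&\text{if }\Pi=0.\end{aligned}\tag{28}$$

Having fixed $\delta_0$, we fix $\gamma$ so large that Eq. (12) gives $\Pi\notin[0,1]$ in the tube whenever $|\kappa|\ge\gamma$.

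We construct two families of winds, each with a small parameter $\epsilon$ and the following properties.

1. The calm throttle, with a suitable heading, joins $X_0$ to $X_f$.
2. Every competitor joining these points has a clock with $\mathcal E\le C(\epsilon|u|+\epsilon^2)$.
3. If its heading obeys Eq. (11), then $|\kappa|\ge\gamma$ somewhere in every time interval of length $C\epsilon$.

### A. A Linear Wind

For $\omega=\epsilon^{-2}>2\gamma$, take:

$$w=(\gamma x-\omega y,\ \omega x-\gamma y).\tag{29}$$

The norm $\phi=(x^2+y^2-2\gamma xy/\omega)^{1/2}$ satisfies $w\cdot\nabla\phi=0$ and $|\nabla\phi|=1+O(\epsilon^2)$ away from the origin. Choose any $X_0\ne0$. Let $X_f$ be the point reached with the calm throttle and the heading directed along $\nabla\phi$. This gives property 1.

Let $s$ be the inverse of $t\mapsto\int_0^tv^*$. For a suitable $\nu=1+O(\epsilon^2)$, the function $\Theta=s(\nu(\phi-\phi(X_0)))$ equals $t^*$ at $X_f$. Its rate along any flight is at most $(1+O(\epsilon^2))v/v^*(\Theta)$, which gives property 2.

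Finally, Eq. (11) reads $\dot\chi=\omega+\gamma\sin2\chi$, and $\kappa=\gamma\cos2\chi$. This gives property 3.

### B. A Polynomial Wind

Let $L=4\bar v\bar t$ and $\epsilon=1/d$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. Take $X_0=0$ and:

$$w=\big(W(x),\,-yW'(x)\big),\qquad W(x)=\frac{\gamma L}d\,\mathcal T_d\Big(\frac xL\Big).\tag{30}$$

For large $d$, we have $|W|\le\gamma L/d\le\underline v/2$ on $[-L,L]$. Every competitor therefore stays in $|x|\le L/2$.

Let $x_d(t)$ solve $\dot x=v^*+W(x)$ from $0$, and put $X_f=(x_d(t^*),0)$. This gives property 1. The function $\Theta=x_d^{-1}(x)$ has rate at most $1+u/(v^*+W)$, which gives property 2.

If the heading obeys Eq. (11), let $\rho>0$ solve $\dot\rho=-\kappa\rho$. Then $\lambda=-\rho\mathbf e$ solves the first equation in Eq. (10). In particular $\dot\lambda_y=W'\lambda_y$, and:

$$\frac d{dt}(y\lambda_y)=-\rho v\sin^2\!\chi.$$

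Since $y$ vanishes at both ends, $\sin\chi\equiv0$. The heading $\pi$ cannot reach $X_f$, so $\chi\equiv0$. Hence $\kappa=W'(x)$ and $\dot x\ge\underline v/2$. The zeros of $W$ are at most $\pi L/d$ apart, and $|W'|\ge\gamma$ at each of them. This gives property 3.

### C. The Loss with $N$ Arcs

Put $\mathcal I=\int_0^{t_f}(u^2+\Delta^2)dt$. Lemma 1, property 2 and Young's inequality give:

$$\mathcal J-\mathcal J^*\ge c\,\mathcal I-C\epsilon^2.\tag{31}$$

Since $\dot\tau\le C$, we have $t_f\ge c$, and $u,\Delta$ are uniformly Lipschitz. They vanish at $t=0$. A competitor that leaves the tube therefore has $\mathcal I\ge c$.

Now consider an $N$-arc competitor that stays in the tube. By property 3 and the choice of $\gamma$, each feedback piece lasts at most $C\epsilon$. If $N\epsilon$ is small, the bang pieces have lengths $l_i$ with $\sum l_i\ge t_f/2$. Eq. (28) and Hölder's inequality give:

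$$\mathcal I\ge c\sum_il_i^3\ge\frac c{N^2}.$$

By Eq. (31), every $N$-arc competitor has $\mathcal J\ge\mathcal J^*+c/N^2$ when $N\epsilon$ is small enough. Admissible flights that are not competitors satisfy this bound by definition. By property 1, the infimum of the cost is at most $\mathcal J^*$.

To see that the infimum is attained, relax the heading to $|\mathbf e|\le1$. Property 2, Eq. (31) and the bound for flights with only bang pieces remain valid. Relaxed flights with $\mathcal J\le\mathcal J^*$ have bounded duration and stay in a compact set, and the velocity sets are compact and convex. Filippov's theorem [13] thus gives a relaxed minimizer. It stays in the tube by Eq. (31), and it satisfies Eq. (10).

Suppose that $\lambda\equiv0$ for this minimizer. At a zero of $\sigma$, Eq. (10) and nontriviality give $\mu<0$, and hence $\dot\sigma=-\mu F_v>0$. So $\sigma$ has at most one zero, and the throttle has at most two bang pieces. This contradicts the bound for $N=2$. Therefore $\lambda\ne0$ and $|\mathbf e|=1$, so the minimizer is an actual flight. We have proved the following.

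**Theorem 3.** *Fix a calm arc, with its $\alpha,v_0,m_0,v_f$. There are $c,C,\gamma>0$ such that the following holds for every $N\ge1$. Take the linear wind of Eq. (29) with $\omega\ge CN^2$, or the polynomial wind of Eq. (30) with $d\ge CN$, and the end points constructed above. Then an optimal flight exists, and every $N$-arc flight costs at least $c/N^2$ more. In particular, every optimal throttle has more than $N$ arcs.*

Both winds are divergence-free. The first has lower degree than the wind model of [5], but its speed grows with $N$. The second has speed $O(1/d)$ along the segment from $X_0$ to $X_f$, and forces a number of arcs at least proportional to its degree.

## VI. Conclusion and Future Works

For a fixed aircraft and within the stated limits, the optimal heading, throttle and switching function can all be chosen in advance by choosing an incompressible wind. A bound on the number of arcs therefore cannot rest on smoothness and small wind speed alone, nor on polynomial degree alone.

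These results concern the model of Eq. (1). Our winds may have narrow jets or steep gradients, and we do not claim that they occur in the atmosphere. In particular, they do not contradict the three-arc solutions computed in [5] for a slowly varying wind.

We have not determined whether the horizon in Eq. (5) can be removed. It would also be useful to know whether the linear growth of the number of arcs with the degree is the worst possible for winds slower than the aircraft.
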